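\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcounter{example}[section]
\newcommand{\example}{\stepcounter{example}\noindent\textbf{Example \arabic{section}.\arabic{example}. }}

\newcommand{\er}{\mathbb{R}}
\newcommand{\Ne}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\sn}[1]{\|#1\|_{1/2}}
\newcommand{\sw}[1]{\|#1\|_{1/2,\omega}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\begin{center}
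{\bf\Large The exact dimension-free stability threshold for\\[3pt] Cohen-Grossberg networks with non-autonomous\\[3pt] amplification and time-invariant coupling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip .5cm

\begin{abstract}
We determine how much coupling a Cohen-Grossberg network of any size can bear when its amplification functions vary arbitrarily within a factor $\kappa$. The coupling is Lipschitz and time-invariant, with Euclidean mean-square gain $L$. It may be nonlinear and non-symmetric, and may contain infinite delays with exponentially fading memory. For linear self-signals of unit slope, the threshold is exactly $1/G(\kappa)$, where $G(\kappa)$ is the gain of a single neuron in the homogeneous Sobolev space of order $1/2$. If $L<1/G(\kappa)$, every such network with constant inputs has a globally exponentially stable equilibrium. If $L>1/G(\kappa)$, some linear network without delays is unstable. We prove that $G(\kappa)\sim\frac2\pi\log\kappa$, whereas the circle criterion loses a factor of order $\sqrt\kappa$. The same threshold governs the existence of periodic solutions. For linear couplings and autonomous amplifications, it also governs global exponential stability under arbitrary time-dependent inputs.
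\end{abstract}

\noindent
{\it\textbf{Mathematics Subject Classification System 2020}}: 34K13, 34K20, 92B20, 93D09.

\section{Introduction}

A neural network that is used as a memory or as a solver has to converge, and it should continue to do so when its neurons speed up or slow down. In the model of Cohen and Grossberg \cite{CG},
\begin{equation}\label{cg}
x_i'(t)=a_i(x_i(t))\Big[-b_i(x_i(t))+\sum_{j=1}^n w_{ij}g_j(x_j(t))+I_i\Big],\qquad i=1,\dots,n,
\end{equation}
these speeds are the amplification functions $a_i$. When $W=[w_{ij}]$ is symmetric, their Lyapunov function does not involve the $a_i$ at all. When symmetry is lost or delays are present, changes in the relative speeds can destabilize the network. It is then natural to ask how much coupling can be allowed, given only that each $a_i$ stays between two bounds $\un a_i$ and $\ov a_i$ with ratio at most $\kappa$.

Two kinds of answer are available. The first is diagonal dominance, usually written as an M-matrix condition; see, for example, \cite{LuChen,Lin,Oliveira}. Elmwafy, Oliveira and Silva \cite{EOS,EOS2} obtained criteria of this kind for very general non-autonomous models with infinite delays. In \cite{EOS}, the coupling of the $i$th neuron is multiplied by $\ov a_i/\un a_i$, and the derivative $\partial a_i/\partial t$ is restricted. Even without this factor, dominance sees only the absolute values $|w_{ij}|$. For a dense matrix with mixed signs it may require $\|W\|<n^{-1/2}$, where $\|W\|$ is the spectral norm. The second kind of answer uses quadratic estimates, as in the circle criterion and the small gain theorem \cite{Zames}. These respect signs and do not depend on $n$. With unit slopes, they give the condition $\|W\|<2\sqrt\kappa/(1+\kappa)$.

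In this paper we find the exact answer among all conditions on the gain of the coupling that do not depend on $n$. We study the system
$$
x_i'(t)=a_i(t,x(t))\big[-b_i(x_i(t))+f_i(x_t)+I_i(t)\big],
$$
which has the form considered in \cite{EOS}, but with $b_i$ and $f_i$ independent of time. To describe the results, let $b_i(v)=v$, let $f$ be Lipschitz on a phase space with exponentially fading memory, and suppose that
$$
\int_\er|f(x_t)-f(y_t)|^2dt\le L^2\int_\er|x(t)-y(t)|^2dt .
$$
For \eqref{cg} with $1$-Lipschitz activations, one can take $L=\|W\|$. We define a number $G(\kappa)$ by a variational problem for one scalar equation, and we prove the following.
\begin{enumerate}[1.]
\item If $LG(\kappa)<1$, then constant inputs give a globally exponentially stable equilibrium, and bounded inputs give bounded solutions. Nothing is assumed about how fast the $a_i$ vary (Theorem \ref{th:stab}).
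\item If $LG(\kappa)>1$, then some linear network without delays, with $\|W\|<L$ and smooth periodic amplifications in $[1,\kappa]$, has an exponentially growing solution (Theorem \ref{th:sharp}).
\item As $\kappa\to\infty$, we have $G(\kappa)=\frac2\pi\log\kappa+O(\log\log\kappa)$. Moreover, $G(\kappa)\le\frac2\pi\log\kappa+6$ for all $\kappa\ge1$ (Theorem \ref{th:size}).
\item The same threshold is exact for the existence of periodic solutions of periodic networks (Theorem \ref{th:exist}). If the coupling is linear and $a_i=a_i(x_i)$, it is exact for the exponential convergence of all solutions to each other under arbitrary inputs. This remains true when a $C^1$ amplification function of ratio $\kappa$ is prescribed in advance (Theorems \ref{th:entrain} and \ref{th:fail}).
\end{enumerate}
Thus the admissible coupling decays like $\pi/(2\log\kappa)$, and not like a power of $\kappa$. Neither delays nor nonlinearity lower the threshold in statements 1 and 2.

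Exactness refers here to the class of all networks with given $L$ and $\kappa$, and not to an individual network. We do not decide the case $LG(\kappa)=1$, and we have no closed formula for $G$. The time-dependent weights and delays allowed in \cite{EOS} are not covered. For time-dependent weights the logarithmic law is in fact false (Remark \ref{rem:tv}).

The proofs measure a trajectory by the energy of its derivative of order $1/2$. A time-invariant coupling has gain at most $L$ in this seminorm. A neuron replaces its input by an average of monotone time changes of that input, and this increases the seminorm by at most a logarithmic factor. For the converse, we couple a population of extremal neurons with a population of their time reversals. The two together amplify every non-zero frequency by the same factor.

Several ingredients have a history. Averaging over time shifts to obtain a frequency weight is in the spirit of Zames and Falb \cite{ZF}; see also \cite{MR}. Shifted copies of a signal were used to prove the necessity of robust stability conditions in \cite{MT,PT}. Half-order time derivatives and the Hilbert transform appear in Kaplan's treatment of parabolic equations \cite{Kaplan}. The relation between $2$-variation and smoothness of order $1/2$ is classical \cite{BP,PX}, and our frequency splitting is of Brezis-Gallouet type \cite{BG}. A logarithm in the dimension, caused by triangular truncation, occurs in Oswald's analysis of successive over-relaxation \cite{Oswald}. To our knowledge, the exact threshold and its logarithmic dependence on $\kappa$ are new.

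Section 2 contains the notation and the definition of $G$. The stability criterion is proved in Section 3, and its optimality in Section 4. Section 5 deals with periodic solutions. In Section 6 we treat high-order, static and Lotka-Volterra models, and Section 7 gives a numerical comparison.

\section{Preliminaries and model description}

Throughout, $|\cdot|$ is the Euclidean norm and $\|W\|$ is the corresponding matrix norm. For $\epsilon>0$, let $UC^n_\epsilon$ be the Banach space of functions $\phi:(-\infty,0]\to\er^n$ such that $\Ne^{\epsilon s}\phi(s)$ is bounded and uniformly continuous, with norm $\|\phi\|_\epsilon=\sup_{s\le0}\Ne^{\epsilon s}|\phi(s)|$. It contains the space $BC$ of bounded continuous functions, whose supremum norm is written $\|\phi\|$. We put $x_t(s)=x(t+s)$ for $s\le0$, and we identify vectors with constant functions.

We consider the system
\begin{equation}\label{model}
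x_i'(t)=a_i(t,x(t))\big[-b_i(x_i(t))+f_i(x_t)+I_i(t)\big],\qquad t\ge t_0,\ i=1,\dots,n,
\end{equation}
with initial condition $x_{t_0}=\phi\in BC$. The functions $a_i:\er\times\er^n\to(0,\infty)$, $b_i,I_i:\er\to\er$ and $f_i:UC^n_\epsilon\to\er$ are continuous. Solutions exist by \cite{HK}. Under the hypotheses below the right-hand side grows at most linearly, so solutions are defined for all $t\ge t_0$. We write $x(t,t_0,\phi)$ for any of them.

\begin{definition}
An equilibrium $x^*$ is globally exponentially stable if there are $C,\delta>0$ such that
$$
|x(t,t_0,\phi)-x^*|\le C\Ne^{-\delta(t-t_0)}\|\phi-x^*\|,\qquad\forall t\ge t_0,\ \forall\phi\in BC.
$$
The system is globally exponentially stable if there are $C,\delta>0$ such that
$$
|x(t,t_0,\phi)-x(t,t_0,\psi)|\le C\Ne^{-\delta(t-t_0)}\|\phi-\psi\|,\qquad\forall t\ge t_0,\ \forall\phi,\psi\in BC.
$$
\end{definition}

We write $\|\cdot\|_2$ for the norm of $L^2=L^2(\er)$, $H^1$ for the space of $u\in L^2$ with $u'\in L^2$, and $\hat u$ for the unitary Fourier transform. Let $\Delta_hu=u(\cdot+h)-u$. The identity
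\begin{equation}\label{kernel}
\pi|\xi|=\int_0^\infty|\Ne^{\im h\xi}-1|^2\,\frac{dh}{h^2}
\end{equation}
gives two expressions for the seminorm of order $1/2$:
\begin{equation}\label{half}
\sn{u}^2:=\int_\er|\xi|\,|\hat u(\xi)|^2d\xi=\frac1\pi\int_0^\infty\|\Delta_hu\|_2^2\,\frac{dh}{h^2}.
\end{equation}
For $u,v\in H^1$ we have $\sn u^2\le\|u\|_2\|u'\|_2$ and $|\int u\cdot v'|\le\sn u\sn v$.

Let $\alpha:\er\to[\un\alpha,\ov\alpha]\subset(0,\infty)$ be measurable. A single neuron with amplification $\alpha$ and input $u$ obeys $x'=\alpha(u-x)$. Its response is
$$
(R_\alpha u)(t)=\int_{-\infty}^t\alpha(s)\Ne^{-\int_s^t\alpha}\,u(s)\,ds .
$$
The kernel is at most $\ov\alpha\Ne^{-\un\alpha(t-s)}$. Hence $R_\alpha:L^2\to H^1$ is bounded in terms of $\un\alpha$ and $\ov\alpha$, and for $u\in L^2$ the function $x=R_\alpha u$ is the only solution in $L^2$. Squaring the equation $x'/\sqrt\alpha+\sqrt\alpha\,x=\sqrt\alpha\,u$ and integrating, we get
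\begin{equation}\label{energy}
\int_\er\Big(\frac{x'^2}{\alpha}+\alpha x^2\Big)=\int_\er\alpha u^2 .
\end{equation}

\begin{definition}
For $\kappa\ge1$, we define
$$
G(\kappa)=\sup\left\{\frac{\sn{R_\alpha u}}{\sn u}:\ u\in H^1(\er;\er)\setminus\{0\},\ \alpha:\er\to[1,\kappa]\text{ measurable}\right\}.
$$
\end{definition}

The function $G$ is non-decreasing, and $G(1)=\sup_\xi|1+\im\xi|^{-1}=1$. The seminorm \eqref{half} is invariant under dilations of time. Therefore $[1,\kappa]$ may be replaced by any interval $[c,c\kappa]$ with $c>0$.

\section{Global exponential stability}

For system \eqref{model} we use the following hypotheses.
\begin{enumerate}[(H1)]
\item For each $i$, there are $\un a_i,\ov a_i>0$ such that $\un a_i\le a_i(t,v)\le\ov a_i$ for all $t$ and $v$.
\item For each $i$, there are $\beta_i,\beta_i^*>0$ such that
$$
\beta_i\le\frac{b_i(u)-b_i(v)}{u-v}\le\beta_i^*,\qquad\forall u\ne v.
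$$
\item The map $f=(f_1,\dots,f_n):UC^n_\epsilon\to\er^n$ is Lipschitz, with any constant.
\item With $\kappa_i:=\ov a_i\beta_i^*/(\un a_i\beta_i)$, there is $q\in(0,1)$ such that
$$
\sum_{i=1}^n\frac{G(\kappa_i)^2}{\beta_i^2}\int_\er|f_i(x_t)-f_i(y_t)|^2dt\le q^2\int_\er|x(t)-y(t)|^2dt
$$
for all bounded continuous $x,y:\er\to\er^n$.
\end{enumerate}

The first lemma makes (H4) explicit.

\begin{lemma}\label{lem:log}
For every $\kappa\ge1$ we have $G(\kappa)\le\frac2\pi\log\kappa+6$.
\end{lemma}

\begin{proof}
Let $1\le\alpha\le\kappa$, $R=R_\alpha$ and $\ell=\log\kappa$. Consider the $2$-variation
$$
V(y)=\sup_{t_0<\dots<t_m}\Big(\sum_{k=1}^m|y(t_k)-y(t_{k-1})|^2\Big)^{1/2}.
$$
Summing along $c+h\mathbb Z$ and integrating over $c\in[0,h]$, we obtain
\begin{equation}\label{shift}
\|\Delta_hy\|_2^2\le hV(y)^2 .
\end{equation}
For $r\ge0$, define $\sigma_r(t)$ by $\int_{\sigma_r(t)}^t\alpha=r$. Each $\sigma_r$ is increasing, and $Ry=\int_0^\infty\Ne^{-r}\,y\circ\sigma_r\,dr$. Minkowski's inequality then gives
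\begin{equation}\label{contr}
V(Ry)\le V(y).
\end{equation}
Estimating the parts $h<1/\kappa$ and $h>1$ of \eqref{kernel}, we have
\begin{equation}\label{trunc}
\pi|\xi|\le\frac{\xi^2}\kappa+4+\int_{1/\kappa}^1|\Ne^{\im h\xi}-1|^2\frac{dh}{h^2}.
\end{equation}
Together with \eqref{shift}, this yields
\begin{equation}\label{interp}
\pi\sn y^2\le\kappa^{-1}\|y'\|_2^2+4\|y\|_2^2+\ell\,V(y)^2,\qquad y\in H^1.
\end{equation}

Given $u\in H^1$, write $u=u_0+u_1+u_2$, with Fourier transforms carried by $|\xi|<1$, $1\le|\xi|\le\kappa$ and $|\xi|>\kappa$, respectively. Put $A=\sn{u_1}$ and $B=\sn{u_0+u_2}$, so that $\sn u^2=A^2+B^2$.

\emph{Step 1: the variation of $u_1$.} Let $t_0<\dots<t_m$ and $\sum c_k^2=1$. Let $Z$ be equal to $c_k$ on $[t_{k-1},t_k)$ and to $0$ elsewhere. Along any partition, each step of $Z$ enters at most two non-zero increments. Hence $V(Z)^2\le4$, and $\|\Delta_hZ\|_2^2\le4h$. For $1\le|\xi|\le\kappa$ we have
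$$
\frac{\xi^2}{\kappa}\le2\kappa|\Ne^{\im\xi/\kappa}-1|^2,\qquad 4\le 8-\frac{4\sin2\xi}{\xi}=2\int_0^2|\Ne^{\im h\xi}-1|^2dh .
$$
We insert these bounds in \eqref{trunc}, multiply by $|\hat Z|^2$ and integrate:
$$
\pi\int_{1\le|\xi|\le\kappa}|\xi||\hat Z|^2d\xi\le2\kappa\cdot\frac4\kappa+2\int_0^24h\,dh+4\ell=4(\ell+6).
$$
Since $\sum c_k(u_1(t_k)-u_1(t_{k-1}))=\int Zu_1'$, Plancherel's theorem and the Cauchy-Schwarz inequality give
\begin{equation}\label{Vu}
V(u_1)^2\le\frac4\pi(\ell+6)A^2 .
\end{equation}

\emph{Step 2: the response to $u_1$.} Let $y=Ru_1$ and
$$
Q=\int\frac{y'^2}\alpha=\int(u_1-y)y'=\int u_1y'\le A\sn y .
$$
We have $\kappa^{-1}\|y'\|_2^2\le Q$, $\|y-u_1\|_2^2=\int y'^2/\alpha^2\le Q$ and $\|u_1\|_2\le A$. In particular, $\|y\|_2^2\le2A^2+2Q$. From \eqref{contr}, \eqref{interp} and \eqref{Vu},
$$
\pi\sn y^2\le9Q+8A^2+\frac4\pi\ell(\ell+6)A^2\le9A\sn y+\frac4\pi(\ell+3)^2A^2 .
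$$
Consequently $\sn{Ru_1}\le\big(\frac9\pi+\frac2\pi(\ell+3)\big)A=\frac{2\ell+15}\pi A$.

\emph{Step 3: the response to $u_0+u_2$.} Since $R(u_0+u_0'/\alpha)=u_0$, we have $R(u_0+u_2)=u_0+g$, where $g=R(u_2-u_0'/\alpha)$. The functions $u_2$ and $u_0'$ are orthogonal, so \eqref{energy} gives
$$
\int\Big(\frac{g'^2}\alpha+\alpha g^2\Big)=\int\alpha u_2^2+\int\frac{u_0'^2}\alpha\le\kappa\|u_2\|_2^2+\|u_0'\|_2^2\le B^2 .
$$
The elementary inequality $(r-s)^2\le2\big|r|r|-s|s|\big|$ shows that $V(g)^2\le4\int|gg'|\le2B^2$. By \eqref{interp}, $\pi\sn g^2\le(2\ell+4)B^2$. Therefore
$$
\sn{R(u_0+u_2)}^2\le\Big(2+\frac{4\ell+8}\pi\Big)B^2 .
$$

Steps 2 and 3 and the Cauchy-Schwarz inequality now give
$$
G(\kappa)^2\le\frac{(2\ell+15)^2}{\pi^2}+2+\frac{4\ell+8}\pi\le\frac{4\ell^2}{\pi^2}+7.4\,\ell+28\le\Big(\frac{2\ell}\pi+6\Big)^2.\qedhere
$$
\end{proof}

The seminorm \eqref{half} is not causal, and it does not control the values of a function. The next lemma passes from this seminorm to a pointwise exponential estimate.

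\begin{lemma}\label{lem:main}
Let $c_i>0$, $\kappa_i\ge1$ and $q\in(0,1)$. Let $F:UC^n_\epsilon\to\er^n$ be $K$-Lipschitz with $F(0)=0$, and assume that
\begin{equation}\label{gain}
\sum_{i=1}^nG(\kappa_i)^2\int_\er|F_i(x_t)-F_i(y_t)|^2dt\le q^2\int_\er|x-y|^2dt
\end{equation}
for all bounded continuous $x,y$. Then there are $C>0$ and $\delta\in(0,\epsilon)$, depending only on $n,\epsilon,q,K,c_i,\kappa_i$, with the following property. If the $\alpha_i$ are measurable with values in $[c_i,c_i\kappa_i]$, $g$ is measurable and locally bounded, and
$$
x_i'(t)=\alpha_i(t)\big[-x_i(t)+F_i(x_t)\big]+g_i(t)\quad\text{for a.e. }t\ge t_0,\qquad x_{t_0}=\phi\in BC,
$$
with $x$ locally absolutely continuous on $[t_0,\infty)$, then
$$
|x(t)|\le C\Ne^{-\delta(t-t_0)}\|\phi\|+C\sup_{t_0\le s\le t}\Ne^{-\delta(t-s)}|g(s)|,\qquad t\ge t_0 .
$$
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants that depend only on the listed data. Extend $\alpha_i$ by $c_i$ for $t<t_0$. For an arbitrary function $x$, define its defect $Ex$ by
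$$
(Ex)_i(t)=x_i'(t)-\alpha_i(t)\big[-x_i(t)+F_i(x_t)\big].
$$

\emph{Step 1: the whole line.} Let $x\in H^1(\er;\er^n)$, $u(t)=F(x_t)$ and $r=Ex$. Apply \eqref{gain} with $y=0$ and with $y=x(\cdot+h)$. Since $G\ge1$, we get
$$
\|u\|_2\le q\|x\|_2,\qquad\sum_iG(\kappa_i)^2\|\Delta_hu_i\|_2^2\le q^2\|\Delta_hx\|_2^2 .
$$
The second inequality is the place where time invariance is essential. It shows that $u\in H^1$ and, by \eqref{half}, that $\sum_iG(\kappa_i)^2\sn{u_i}^2\le q^2\sn x^2$. Now $x_i=R_{\alpha_i}u_i+R_{\alpha_i}(r_i/\alpha_i)$, so the definition of $G$ gives
$$
\sn x\le q\sn x+C\|r\|_2 .
$$
Thus $\sn u\le\sn x\le C\|r\|_2$. Multiplying the $i$th equation by $x_i'/\alpha_i$, we find
$$
\sum_i\int\frac{x_i'^2}{\alpha_i}=\int u\cdot x'+\sum_i\int\frac{r_ix_i'}{\alpha_i}\le C\|r\|_2^2+C\|r\|_2\|x'\|_2 ,
$$
whence $\|x'\|_2\le C\|r\|_2$. Finally, $x_i=u_i+(r_i-x_i')/\alpha_i$ gives $\|x\|_2\le q\|x\|_2+C\|r\|_2$. We have proved that
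$$
\|x\|_2+\|x'\|_2\le C\|Ex\|_2
$$
for every admissible choice of the $\alpha_i$.

\emph{Step 2: half-lines.} Let $x$ be Lipschitz on $(-\infty,T]$ and zero near $-\infty$, and put $p=|x|^2+|x'|^2$. We claim that
\begin{equation}\label{halfline}
\int_{-\infty}^Tp\le C\int_{-\infty}^T|Ex|^2 .
\end{equation}
Redefine $\alpha_i=c_i$ on $(T,\infty)$, and continue $x$ beyond $T$ as the solution of $Ex=0$. For $S>T$, apply \eqref{gain} with $y=0$ to $x$ cut off on $[S,S+h]$, and let $h\to0$. This gives $\|F(x_\cdot)\|_{L^2(-\infty,S)}\le q\|x\|_{L^2(-\infty,S)}$. By variation of constants and Young's inequality,
$$
\|x\|_{L^2(T,S)}\le C|x(T)|+q\|x\|_{L^2(-\infty,T)}+q\|x\|_{L^2(T,S)} .
$$
Letting $S\to\infty$, we see that $x$ and $F(x_\cdot)$ belong to $L^2$, and hence $x\in H^1$. Step 1 now gives \eqref{halfline}.

\emph{Step 3: exponential weights.} Keep $x$ as at the start of Step 2. For $s\le T$, let $\chi$ be $0$ on $(-\infty,s-1]$, $1$ on $[s,\infty)$ and affine in between. Then
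$$
\big(E(\chi x)-\chi Ex\big)_i(t)=\chi'(t)x_i(t)+\alpha_i(t)\big[\chi(t)F_i(x_t)-F_i((\chi x)_t)\big].
$$
This vanishes for $t<s-1$. For $t\ge s-1$ it is bounded by $C\Ne^{-\epsilon(t-s)}\|x_s\|_\epsilon$, because $F$ is Lipschitz, $F(0)=0$, and $\chi x=x$ after time $s$. Differentiating $\Ne^{2\epsilon t}|x(t)|^2$ shows that $\|x_s\|_\epsilon^2\le C\int_{-\infty}^s\Ne^{-2\epsilon(s-t)}p(t)dt$. Therefore \eqref{halfline}, applied to $\chi x$, gives
$$
\int_s^Tp\le C_0\int_{-\infty}^s\Ne^{-2\epsilon(s-t)}p(t)\,dt+C_0\int_{s-1}^T|Ex|^2,
$$
where $C_0$ depends only on the listed data. Multiply by $\lambda\Ne^{\lambda s}$, with $0<\lambda\le\epsilon$, and integrate over $s\le T$. For the finite number $P=\int_{-\infty}^T\Ne^{\lambda t}p(t)dt$ we obtain
$$
P\le\frac{C_0\lambda}{2\epsilon-\lambda}P+C_0\Ne^\lambda\int_{-\infty}^T\Ne^{\lambda t}|Ex|^2dt .
$$
Fix $\lambda$ so that the coefficient of $P$ on the right is at most $1/2$, and put $\delta=\lambda/4$. Since $\Ne^{\lambda T}|x(T)|^2\le(1+\lambda)P$, it follows that
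\begin{equation}\label{point}
|x(T)|\le C\operatorname*{ess\,sup}_{t\le T}\Ne^{-\delta(T-t)}|Ex(t)| .
\end{equation}

\emph{Step 4: initial conditions.} Let $x$ be the solution in the statement. Define $\tilde x$ to be $x$ on $[t_0,T]$, zero on $(-\infty,t_0-1]$ and affine in between. For $t\ge t_0$ we have $\|\tilde x_t-x_t\|_\epsilon\le2\Ne^{-\epsilon(t-t_0)}\|\phi\|$, and so
$$
|E\tilde x(t)|\le|g(t)|+C\Ne^{-\epsilon(t-t_0)}\|\phi\|.
$$
Also $|E\tilde x|\le C\|\phi\|$ on $[t_0-1,t_0]$, and $E\tilde x=0$ before $t_0-1$. The result follows from \eqref{point} applied to $\tilde x$.
\end{proof}

We can now prove the stability criterion.

\begin{theorem}\label{th:stab}
Assume (H1)--(H4). Then there is a unique $x^*\in\er^n$ with $b_i(x_i^*)=f_i(x^*)$ for all $i$, and there are $C,\delta>0$ such that every solution of \eqref{model} satisfies
\begin{equation}\label{iss}
|x(t,t_0,\phi)-x^*|\le C\Ne^{-\delta(t-t_0)}\|\phi-x^*\|+C\sup_{t_0\le s\le t}\Ne^{-\delta(t-s)}|I(s)|,\qquad t\ge t_0 .
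\end{equation}
The numbers $C,\delta$ depend only on $n$, $\epsilon$ and the constants in (H1)--(H4). In particular, if the inputs are constant, then \eqref{model} has a globally exponentially stable equilibrium.
\end{theorem}

\begin{proof}
By (H2), $b_i$ is a bijection of $\er$ whose inverse is $\beta_i^{-1}$-Lipschitz. Hence the map $\Phi$ given by $\Phi_i=b_i^{-1}\circ f_i$ is Lipschitz and satisfies \eqref{gain}.

Let $v,w\in\er^n$. Apply \eqref{gain} to $y\equiv w$ and to the function $x$ that equals $v$ on $[0,T]$, equals $w$ outside $[-1,T+1]$, and is affine in between. On $[0,T]$ we have $|\Phi(x_t)-\Phi(v)|=O(\Ne^{-\epsilon t})$. Dividing by $T$ and letting $T\to\infty$, we get $|\Phi(v)-\Phi(w)|\le q|v-w|$. So $\Phi$ has a unique fixed point $x^*$ in $\er^n$.

Along a solution, (H1) and (H2) allow us to write
$$
a_i(t,x(t))\big[b_i(\Phi_i(x_t))-b_i(x_i(t))\big]=\alpha_i(t)\big[\Phi_i(x_t)-x_i(t)\big],
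$$
with $\alpha_i$ measurable and $\un a_i\beta_i\le\alpha_i\le\ov a_i\beta_i^*$. Lemma \ref{lem:main} applies to $x-x^*$, with $F(\phi)=\Phi(x^*+\phi)-x^*$ and $g_i=a_iI_i$, and it gives \eqref{iss}. A constant input can be included in $f$ without changing (H3) or (H4), which proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:explicit}
Assume (H1)--(H3), and let $\kappa=\max_i\kappa_i$ and $\beta=\min_i\beta_i$. Suppose that $\|f(x_\cdot)-f(y_\cdot)\|_2\le L\|x-y\|_2$ for all bounded continuous $x,y$. If $LG(\kappa)<\beta$, and in particular if
\begin{equation}\label{explicit}
L\Big(\frac2\pi\log\kappa+6\Big)<\beta,
\end{equation}
then (H4) and the conclusions of Theorem \ref{th:stab} hold.
\end{corollary}

\begin{proof}
Use the monotonicity of $G$ and Lemma \ref{lem:log}.
\end{proof}

\begin{rem}
In \cite[Theorem 3.1]{EOS}, the condition is $\un a_i(\beta_i(t)+D_i(t))-\ov a_i\mathcal L_i(t)>\epsilon$, where $D_ia_i^2\le\partial a_i/\partial t$ and $\mathcal L_i$ is a Lipschitz constant for a maximum norm. That theorem allows time-dependent couplings and compares any two solutions, so neither result contains the other. In (H4) no derivative of $a_i$ occurs, cancellations between the weights are retained, and $G(\kappa_i)$ takes the place of $\ov a_i/\un a_i$.
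\end{rem}

\section{Optimality of the stability criterion}

In this section we show that $G(\kappa)$ cannot be replaced by a smaller number, even for the linear system without delays
\begin{equation}\label{linear}
x_i'(t)=\alpha_i(t)\Big[-x_i(t)+\sum_{j=1}^nw_{ij}x_j(t)\Big],\qquad i=1,\dots,n .
\end{equation}

For an $\omega$-periodic function $u(t)=\sum_k\hat u(k)\Ne^{2\pi\im kt/\omega}$, put
\begin{equation}\label{halfper}
\sw u^2=2\pi\sum_{k\in\mathbb Z}|k||\hat u(k)|^2=\frac1\pi\int_0^\infty\int_{-\omega/2}^{\omega/2}|\Delta_hu(t)|^2\,dt\,\frac{dh}{h^2}.
\end{equation}
Let $\alpha$ be positive, continuous and $\omega$-periodic. Then $R_\alpha$ fixes the constants, and it maps the periodic $L^2$ space boundedly into the periodic $H^1$ space. Therefore it induces a non-zero compact operator on the Hilbert space of real $\omega$-periodic functions with $\sw u<\infty$, taken modulo constants. We denote the norm of this operator by $\gamma(\alpha)$.

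The following lemma turns one extremal neuron into an unstable network.

\begin{lemma}\label{lem:network}
Let $\alpha$ be as above and $L>1/\gamma(\alpha)$. For every sufficiently small $\lambda\ge0$, there are $n$, a real $n\times n$ matrix $W$ with $\|W\|<L$, and functions of the form $\alpha_i(t)=\alpha(\pm t+s_i)$, such that \eqref{linear} has a solution $\Ne^{\lambda t}p(t)$ with $p$ non-constant and $\omega$-periodic.
\end{lemma}

\begin{proof}
\emph{Step 1: time reversal.} Write $\gamma=\gamma(\alpha)$, and let $\langle\cdot,\cdot\rangle$ be the inner product associated with \eqref{halfper}. By compactness, the norm is attained at some real $u\ne0$ of mean zero. With $x=R_\alpha u$, this implies
\begin{equation}\label{singular}
\langle R_\alpha v,x\rangle=\gamma^2\langle v,u\rangle\qquad\text{for all smooth periodic }v .
\end{equation}
Let $\tilde x$ be the conjugate function of $x$, with coefficients $-\im\sign(k)\hat x(k)$, and define $\tilde u$ in the same way. For periodic $w$ of class $H^1$ we have $\langle w,x\rangle=-\int_0^\omega w'\tilde x$ and $\langle w,u\rangle=-\int_0^\omega w'\tilde u$.

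Let $y$ be the periodic solution of the backward equation $y'=\alpha(y-\tilde x)$. For $w=R_\alpha v$ we have $w'/\alpha=v-w$, and hence
$$
\int_0^\omega w'\tilde x=\int_0^\omega w'\Big(y-\frac{y'}\alpha\Big)=-\int_0^\omega wy'-\int_0^\omega(v-w)y'=\int_0^\omega v'y .
$$
Thus \eqref{singular} says that $y-\gamma^2\tilde u$ is constant. Define
$$
U(t)=\begin{pmatrix}u(t)\\ \gamma^{-1}\tilde x(-t)\end{pmatrix},\qquad
X(t)=\begin{pmatrix}x(t)\\ \gamma^{-1}y(-t)\end{pmatrix},\qquad
A(t)=\begin{pmatrix}\alpha(t)&0\\0&\alpha(-t)\end{pmatrix}.
$$
Then $X'=A(U-X)$ and $\hat U(0)=0$. Since $u$ and $x$ are real, for every $k\ne0$ we have
\begin{equation}\label{balance}
|\hat X(k)|^2=|\hat x(k)|^2+\gamma^2|\hat u(k)|^2=\gamma^2|\hat U(k)|^2 .
\end{equation}
Consequently, there are complex $2\times2$ matrices $m(k)$, $k\in\mathbb Z$, with
$$
m(0)=0,\qquad\|m(k)\|\le1/\gamma,\qquad m(k)\hat X(k)=\hat U(k).
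$$

\emph{Step 2: approximation.} We work in the space of $\omega$-periodic $L^2$ functions with values in $\mathbb C^2$. Let $M$ be the Fourier multiplier with symbol $m$. For odd $N$, let $m_N$ be the $N$-periodic sequence that agrees with $m$ for $|k|<N/2$, and let $M_N$ be its multiplier. For $\lambda\ge0$, let $\mathcal R_\lambda V$ be the periodic solution $Y$ of
$$
Y'+\lambda Y=A(V-Y).
$$
The operators $\mathcal R_\lambda$ are compact and depend continuously on $\lambda$ in norm. The $M_N$ are uniformly bounded and converge strongly to $M$. Hence $M_N\mathcal R_\lambda\to M\mathcal R_0$ in norm as $N\to\infty$ and $\lambda\to0$.

By Step 1, $M\mathcal R_0U=U$. A non-zero eigenvalue of a compact operator persists under perturbations that are small in norm \cite[Chapter IV, \S3]{Kato}. So, for a large $N$ and all small $\lambda\ge0$, the operator $M_N\mathcal R_\lambda$ has an eigenvalue $\zeta\in\mathbb C$ so close to $1$ that $|\zeta|>1/(L\gamma)$. Let $V$ be an eigenvector and $Y=\mathcal R_\lambda V$. Then
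$$
Y'+\lambda Y=A\big(-Y+\zeta^{-1}M_NY\big).
$$
The function $Y$ is not constant, because $m_N(0)=0$ and $M_NY=\zeta V\neq0$.

\emph{Step 3: the network.} Write $m_N(k)=\sum_{l=0}^{N-1}B_l\Ne^{2\pi\im kl/N}$, so that
$$
(M_NY)(t)=\sum_{l=0}^{N-1}B_lY(t+l\omega/N).
$$
The functions $Z_j(t)=\Ne^{\lambda t}Y(t+j\omega/N)$, with $j$ taken modulo $N$, satisfy
$$
Z_j'(t)=A(t+j\omega/N)\Big[-Z_j(t)+\zeta^{-1}\sum_{l=0}^{N-1}B_lZ_{j+l}(t)\Big].
$$
The coupling matrix is block circulant. By the discrete Fourier transform, its norm is $|\zeta|^{-1}\max_k\|m_N(k)\|<L$. Separating real and imaginary parts does not change this norm, and it gives a system \eqref{linear} with $n=4N$.
\end{proof}

Next we show that periodic amplifications come arbitrarily close to $G(\kappa)$, even when they have to be produced by a given function $a$.

\begin{lemma}\label{lem:period}
Let $a:\er\to(0,\infty)$ be continuous, with $\sup a/\inf a=\kappa<\infty$, and let $0<g<G(\kappa)$. Then there are $\omega>0$ and a smooth $\omega$-periodic function $y$ such that $\gamma(a\circ y)>g$.
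\end{lemma}

\begin{proof}
By density, there are $u\in C_c^\infty(\er)$ and a measurable $\alpha$ with values in $[\inf a,\sup a]$ such that $\sn{R_\alpha u}>g\sn u$. Approximate $\alpha$ on bounded intervals by step functions with values in $a(\er)$, choose preimages of these values, and smooth the jumps. This gives $y_m\in C_c^\infty(\er)$ with $\alpha_m:=a\circ y_m\to\alpha$ almost everywhere. By dominated convergence,
$$
R_{\alpha_m}u-R_\alpha u=R_{\alpha_m}\big((1-\alpha/\alpha_m)(u-R_\alpha u)\big)\longrightarrow0\quad\text{in }H^1 .
$$
We may therefore assume that $\alpha=a\circ y$, with $u$ and $y$ smooth and supported in $[-r,r]$.

For $\omega>2r$, let $u_\omega$ and $y_\omega$ be their $\omega$-periodic extensions from $[-\omega/2,\omega/2]$. For $u_\omega$, the inner integral in \eqref{halfper} equals $\|\Delta_hu\|_2^2$ when $h\le\omega-2r$, and it never exceeds $4\|u\|_2^2$. Hence $\sw{u_\omega}\to\sn u$ as $\omega\to\infty$. Moreover, $R_{a\circ y_\omega}u_\omega\to R_\alpha u$ pointwise, because the kernel decays exponentially. Fatou's lemma gives
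$$
\liminf_{\omega\to\infty}\sw{R_{a\circ y_\omega}u_\omega}\ge\sn{R_\alpha u},
$$
so $y_\omega$ has the required property for large $\omega$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\kappa\ge1$ and $LG(\kappa)>1$. Then there are $n$, $\omega$, a matrix $W$ with $\|W\|<L$, and smooth $\omega$-periodic functions $\alpha_i:\er\to[1,\kappa]$ such that \eqref{linear} has an exponentially growing solution. For another such choice, \eqref{linear} has a non-constant $\omega$-periodic solution.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:period} with $a(v)=1+(\kappa-1)\sin^2v$ and $g=1/L$. Then apply Lemma \ref{lem:network}, first with $\lambda>0$ and then with $\lambda=0$.
\end{proof}

Corollary \ref{cor:explicit} and Theorem \ref{th:sharp} identify the threshold as $1/G(\kappa)$. We now determine its size.

\begin{theorem}\label{th:size}
For all $\kappa\ge1$,
$$
G(\kappa)\le\min\Big\{\frac{1+\kappa}{2\sqrt\kappa},\ \frac2\pi\log\kappa+6\Big\}.
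$$
There is an absolute constant $C$ such that, for all large $\kappa$,
$$
G(\kappa)\ge\frac2\pi\big(\log\kappa-2\log\log\kappa\big)-C .
$$
\end{theorem}

\begin{proof}
The logarithmic upper bound is Lemma \ref{lem:log}. Put $K=(1+\kappa)/(2\sqrt\kappa)$. For $\alpha\in[1,\kappa]$ and $x,u\in\er$, we have the usual circle criterion inequality
\begin{equation}\label{circle}
\frac{1+\kappa}\kappa\,\alpha\,x(u-x)\le K^2u^2-x^2 ,
\end{equation}
whose discriminant condition is $(\alpha-1)(\alpha-\kappa)\le0$. Let $L>1/G(\kappa)$, and integrate \eqref{circle} over one period along each component of the periodic solution of Theorem \ref{th:sharp}, with $u=Wx$. The left-hand side is a derivative, so $\int|x|^2\le K^2\int|Wx|^2$ and $L>1/K$. Letting $L$ decrease to $1/G(\kappa)$ gives $G(\kappa)\le K$.

For the lower bound, observe that Lemma \ref{lem:network} and Corollary \ref{cor:explicit} imply $\gamma(\alpha)\le G(\kappa)$ whenever $\max\alpha/\min\alpha\le\kappa$. Let $\kappa$ be large, $m=\kappa/\log^2\kappa$, $\omega=2\pi$, and
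$$
u(t)=\sum_{1\le k\le m,\ k\text{ odd}}\frac{\cos kt}k,\qquad S=u(0)=\tfrac12\log m+O(1).
$$
Then $\sw u^2=\pi S$, $|u|\le S$ and $|u'|\le m$. Choose a continuous $\pi$-periodic $\alpha$, with values in $[1/\log m,\,m\log m]$, such that
$$
\alpha=m\log m\ \text{ on }[-2/m,-1/m],\qquad\alpha=1/\log m\ \text{ on }[0,\pi-3/m].
$$
Its ratio is $m\log^2m\le\kappa$. The function $x=R_\alpha u$ satisfies $|x|\le S$ and $x(t+\pi)=-x(t)$.

On $[-2/m,0]$ we have $u\ge S-2$, and the integral of $\alpha$ is at least $\log m$. Hence $x(0)\ge S-2-2S/m$. On $[0,\pi-3/m]$ we have $|x'|\le2S/\log m=O(1)$, so $x\ge S-C_1$ there, with $C_1$ an absolute constant. For $3/m\le h\le1$, it follows that $|\Delta_hx|\ge2(S-C_1)$ on $[-h,-3/m]$ and on its translate by $\pi$. By \eqref{halfper},
$$
\gamma(\alpha)^2\ge\frac{8(S-C_1)^2}{\pi^2S}\int_{3/m}^1\frac{h-3/m}{h^2}\,dh=\frac4{\pi^2}\big(\log m+O(1)\big)^2 .\qedhere
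$$
\end{proof}

\begin{rem}\label{rem:tv}
The logarithmic law fails for time-dependent weights. Let $\kappa\ge2$ be an integer. Let $(\alpha,u)$ be $1$-periodic, equal to $(\kappa,1)$ on $[0,1/\kappa)$ and to $(1,0)$ on $[1/\kappa,1)$. Then $x=R_\alpha u\ge(1-\Ne^{-1})\Ne^{-1}>1/5$. Form vectors $U,X\in\er^\kappa$ from the translates of $u,x$ by the multiples of $1/\kappa$, so that $|U|=1$ and $|X|>\sqrt\kappa/5$. Then $X$ is a non-zero periodic solution of \eqref{linear}, with the translated amplifications and the piecewise continuous matrix $W(t)=UX^T/|X|^2$. Here $\|W(t)\|<5/\sqrt\kappa$ for all $t$.
\end{rem}

\section{Existence and stability of periodic solutions}

We first show that the same threshold decides whether periodic networks must have periodic solutions.

\begin{theorem}\label{th:exist}
Assume (H1)--(H4), and let $a_i$ and $I_i$ be $\omega$-periodic in $t$. Then \eqref{model} has an $\omega$-periodic solution.

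On the other hand, if $LG(\kappa)>1$, there is a periodic system \eqref{model} with $1\le a_i\le\kappa$, $b_i(v)=v$, $f(\phi)=W\phi(0)$ and $\|W\|<L$, all of whose solutions are unbounded.
\end{theorem}

\begin{proof}
After a translation, and after subtracting the same constant from $b_i$ and $f_i$, we may assume that $x^*=0$ and $b_i(0)=f_i(0)=0$. For $\mu\in[0,1]$, replace $a_i$, $b_i(v)$, $f_i$ and $I_i$ by
$$
(1-\mu)\un a_i+\mu a_i,\qquad(1-\mu)\beta_iv+\mu b_i(v),\qquad\mu f_i,\qquad\mu I_i ,
$$
and write the resulting system as $x'=N_\mu x$. Hypotheses (H1)--(H4) hold with the same constants. Letting $t\to\infty$ in \eqref{iss}, we see that every $\omega$-periodic solution satisfies $\sup|x|\le C\sup|I|$, with $C$ independent of $\mu$.

For a continuous $\omega$-periodic $x$, let $\mathcal K_\mu x$ be the periodic solution $y$ of
$$
y_i'+\un a_i\beta_iy_i=\un a_i\beta_ix_i+(N_\mu x)_i .
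$$
The map $(\mu,x)\mapsto\mathcal K_\mu x$ is completely continuous for the supremum norm, by the Arzel\`a-Ascoli theorem, and $\mathcal K_0=0$. Its fixed points are the periodic solutions just bounded. By the Leray-Schauder theorem, $\mathcal K_1$ has a fixed point.

For the second assertion, take the system of Theorem \ref{th:sharp} that has a non-zero $\omega$-periodic solution. Its adjoint system also has such a solution, say $\psi$. With $a_i=\alpha_i$ and $I_i=\psi_i/\alpha_i$, every solution of \eqref{model} satisfies $(\psi\cdot x)'=|\psi|^2$, and is therefore unbounded.
\end{proof}

Estimate \eqref{iss} does not say that a periodic solution attracts the other solutions. We prove this for networks whose amplifications are autonomous and whose coupling is linear in the signals $b_j(x_j)$:
\begin{equation}\label{forced}
x_i'(t)=a_i(x_i(t))\Big[-b_i(x_i(t))+\sum_{j=1}^n\int_{-\infty}^0b_j(x_j(t+s))\,d\nu_{ij}(s)+I_i(t)\Big].
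\end{equation}
Here $\nu=[\nu_{ij}]$ is a matrix of signed measures on $(-\infty,0]$ such that
\begin{equation}\label{moment}
\int_{-\infty}^0\Ne^{-\epsilon s}\,d|\nu_{ij}|(s)<\infty,\qquad i,j=1,\dots,n .
\end{equation}
This allows instantaneous terms, discrete delays and infinite distributed delays. We put $\hat\nu(\xi)=\int_{-\infty}^0\Ne^{\im\xi s}d\nu(s)$.

\begin{theorem}\label{th:entrain}
Assume (H1), (H2), \eqref{moment} and
$$
\sup_{\xi\in\er}\big\|\diag\big(G(\kappa_1),\dots,G(\kappa_n)\big)\,\hat\nu(\xi)\big\|<1 .
$$
Then \eqref{forced} is globally exponentially stable for every continuous input $I$, with constants independent of $I$. If $I$ is $\omega$-periodic, there is a unique $\omega$-periodic solution, and it attracts all solutions exponentially.
\end{theorem}

\begin{proof}
The linear map $F(\phi)=\int_{-\infty}^0d\nu(s)\phi(s)$ is bounded on $UC^n_\epsilon$. It satisfies \eqref{gain} by Plancherel's theorem. Let $x,y$ be solutions with initial conditions $\phi,\psi$ at $t_0$, and put $\rho=\|\phi-\psi\|$. Define
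$$
d_i=b_i(x_i)-b_i(y_i),\qquad z_i=\int_{y_i}^{x_i}\frac{dv}{a_i(v)} .
$$
The variable $z$ is the one used in \cite{EOS,Oliveira}. We have $d_i=\alpha_iz_i$, with $\alpha_i$ measurable and $\un a_i\beta_i\le\alpha_i\le\ov a_i\beta_i^*$. Moreover, $z'=-d+F(d_t)$ for $t\ge t_0$.

Let $Y(t)=\int_{t_0}^td(s)ds$ for $t\ge t_0$, and $Y=0$ before $t_0$. Integrating and using Fubini's theorem, we get
$$
z(t)=-Y(t)+F(Y_t)+J(t),\qquad J(t)=z(t_0)+\int_{t_0}^t\int_{(-\infty,t_0-r]}d\nu(s)\,d(r+s)\,dr .
$$
The function $J$ depends only on the initial conditions. By \eqref{moment}, it has a limit $J_\infty$, with $|J_\infty|\le C\rho$ and $|J(t)-J_\infty|\le C\rho\,\Ne^{-\epsilon(t-t_0)}$. Since $\|\hat\nu(0)\|<1$, we can define $X=Y-(\Id-\hat\nu(0))^{-1}J_\infty$. Then
$$
z(t)=-X(t)+F(X_t)+J(t)-J_\infty,\qquad X_i'=\alpha_iz_i,\qquad\|X_{t_0}\|\le C\rho .
$$
Lemma \ref{lem:main} gives $|X(t)|\le C\rho\,\Ne^{-\delta(t-t_0)}$. Because $\delta<\epsilon$, the same bound holds for $\|X_t\|_\epsilon$, and hence for $|z(t)|$. As $|x_i-y_i|\le\ov a_i|z_i|$, the system is globally exponentially stable.

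If $I$ is $\omega$-periodic and $x$ is a solution, then so is $x(\cdot+\omega)$. Thus $|x(t+\omega)-x(t)|$ decays exponentially. It follows that the functions $x(\cdot+k\omega)$ are uniformly bounded and converge locally uniformly, as $k\to\infty$, to an $\omega$-periodic function. By dominated convergence, this function solves \eqref{forced}. Uniqueness and attraction follow from the first part.
\end{proof}

Beyond the threshold, a suitable periodic input produces instability, whatever the shape of the amplification function.

\begin{theorem}\label{th:fail}
Let $a:\er\to(0,\infty)$ be of class $C^1$, with $\sup a/\inf a=\kappa<\infty$, and let $LG(\kappa)>1$. Then there are $n$, a matrix $W$ with $\|W\|<L$, and a continuous periodic input $I$ such that
\begin{equation}\label{given}
x_i'(t)=a(x_i(t))\Big[-x_i(t)+\sum_{j=1}^nw_{ij}x_j(t)+I_i(t)\Big],\qquad i=1,\dots,n,
\end{equation}
has an unstable periodic solution. If $a'$ never vanishes, then $n$, $W$ and $I$ can also be chosen so that \eqref{given} has two distinct solutions with the period of $I$.
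\end{theorem}

\begin{proof}
Let $h$ be the inverse of $x\mapsto\int_0^xdv/a(v)$. It is of class $C^2$, and $h'=a\circ h$. In the variables $\zeta_i=h^{-1}(x_i)$, system \eqref{given} reads
\begin{equation}\label{zeta}
\zeta'=(W-\Id)h(\zeta)+I(t),
\end{equation}
where $h$ acts on each component.

Lemmas \ref{lem:period} and \ref{lem:network} give $W$ and smooth $\omega$-periodic functions $y_i$ such that \eqref{linear}, with $\alpha_i=a\circ y_i$, has a non-constant solution $Y=\Ne^{\lambda t}p(t)$. Put $z=(W-\Id)Y$. Since $Y_i'=\alpha_iz_i$, we have $z\not\equiv0$ and
\begin{equation}\label{var}
z'=(W-\Id)\diag(\alpha_1,\dots,\alpha_n)\,z .
\end{equation}

Take $\lambda>0$, and define $I$ so that $h^{-1}(y)$ solves \eqref{zeta}. The variational equation along this solution is \eqref{var}, which has the Floquet multiplier $\Ne^{\lambda\omega}>1$. Hence the solution is unstable.

Now suppose that $a'$ never vanishes, so that $h''$ never vanishes, and take $\lambda=0$. By the implicit function theorem, for small $\sigma>0$ there are $\omega$-periodic $C^1$ functions $\zeta_i$, close to $h^{-1}(y_i)$, such that
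$$
\int_0^1h'\big(\zeta_i(t)+\theta\sigma z_i(t)\big)\,d\theta=\alpha_i(t).
$$
Thus $h(\zeta_i+\sigma z_i)-h(\zeta_i)=\sigma\alpha_iz_i$. Define $I$ so that $\zeta$ solves \eqref{zeta}. By \eqref{var}, $\zeta+\sigma z$ is a second $\omega$-periodic solution.
\end{proof}

\section{Applications to Cohen-Grossberg neural network models}

In this section $\nu$ satisfies \eqref{moment}, and we write $L_\nu=\sup_\xi\|\hat\nu(\xi)\|$. When (H1) and (H2) hold, we put $\kappa=\max_i\kappa_i$ and $\beta=\min_i\beta_i$.

\example Consider the high-order model
\begin{align}\label{high}
x_i'(t)=a_i(t,x(t))\Big[&-b_i(x_i(t))+\sum_{j=1}^n\int_{-\infty}^0g_j(x_j(t+s))\,d\nu_{ij}(s)\nonumber\\
&+\sum_{j,l=1}^nd_{ijl}\,h_j(X_j(t))\,h_l(X_l(t))+I_i(t)\Big],
\end{align}
where $X_j(t)=\int_{-\infty}^0x_j(t+s)d\eta_j(s)$. The $\eta_j$ are probability measures with $\int\Ne^{-\epsilon s}d\eta_j<\infty$, the functions $g_j,h_j$ are $1$-Lipschitz, and $|h_j|\le1$. Put
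$$
L_d=\max_{v\in[-1,1]^n}\|D(v)\|,\qquad D(v)=\Big[\sum_{l=1}^n(d_{ijl}+d_{ilj})v_l\Big]_{i,j=1}^n .
$$

\begin{corollary}\label{cor:high}
Assume (H1), (H2) and $(L_\nu+L_d)G(\kappa)<\beta$. If the inputs are constant, then \eqref{high} has a globally exponentially stable equilibrium. If $a_i$ and $I_i$ are $\omega$-periodic in $t$, then it has an $\omega$-periodic solution.
\end{corollary}

\begin{proof}
The exponential moments give (H3). By Plancherel's theorem, the first sum has mean-square gain at most $L_\nu$. The quadratic map $v\mapsto(\sum_{j,l}d_{ijl}v_jv_l)_i$ has Jacobian $D(v)$, so it is $L_d$-Lipschitz on $[-1,1]^n$. Averaging with $\eta_j$ does not increase the $L^2$ norm, so the second sum has gain at most $L_d$. Now apply Corollary \ref{cor:explicit} and Theorem \ref{th:exist}.
\end{proof}

\example Consider the static model, versions of which are treated in \cite{EOS},
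\begin{equation}\label{static}
x_i'(t)=a_i(t,x(t))\Big[-b_i(x_i(t))+g_i\Big(\sum_{j=1}^n\int_{-\infty}^0x_j(t+s)\,d\nu_{ij}(s)\Big)\Big],
\end{equation}
with $1$-Lipschitz functions $g_i$. Its coupling has gain at most $L_\nu$, and Corollary \ref{cor:explicit} gives the next result.

\begin{corollary}
Assume (H1), (H2) and $L_\nu G(\kappa)<\beta$. Then \eqref{static} has a globally exponentially stable equilibrium.
\end{corollary}

\begin{rem}
Both \eqref{high} and \eqref{static} contain \eqref{linear}. By Theorem \ref{th:sharp}, in neither corollary can $G(\kappa)$ be replaced by a smaller number independent of $n$.
\end{rem}

\example Consider the Lotka-Volterra system with arbitrary continuous growth rates $r_i$,
\begin{equation}\label{lv}
x_i'(t)=x_i(t)\Big[r_i(t)-x_i(t)+\sum_{j=1}^n\int_{-\infty}^0x_j(t+s)\,d\nu_{ij}(s)\Big].
\end{equation}

\begin{corollary}
Let $m_i>0$, $\kappa\ge1$ and $L_\nu G(\kappa)<1$. Then any two solutions of \eqref{lv} with initial conditions in $BC$ that remain in $\prod_i[m_i,\kappa m_i]$ for $t\ge t_0$ approach each other exponentially. In particular, if $L_\nu>0$, two distinct periodic solutions can lie in such a box only when
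$$
\kappa\ge\exp\Big(\frac{\pi}{2L_\nu}-3\pi\Big).
$$
\end{corollary}

\begin{proof}
Both functions solve \eqref{forced} with $b_i(v)=v$ and $a_i(v)=\min\{\max\{v,m_i\},\kappa m_i\}$. Apply Theorem \ref{th:entrain} and Lemma \ref{lem:log}.
\end{proof}

\section{Numerical example}

Let $[h_{ij}]$ be a Hadamard matrix of order $n$, that is, a matrix with entries $\pm1$ and orthogonal rows. For $\kappa\ge1$, $\tau_j\ge0$ and $\theta_i,I_i,c\in\er$, consider
\begin{equation}\label{num}
x_i'(t)=\kappa^{\sin^2(\theta_it+x_i(t))}\Big[-x_i(t)+\frac c{\sqrt n}\sum_{j=1}^nh_{ij}\int_0^\infty\Ne^{-s}\tanh\big(x_j(t-\tau_j-s)\big)ds+I_i\Big].
\end{equation}
This is a particular case of \eqref{high}, with $\epsilon=1/2$, $\beta=1$, $L_d=0$ and $L_\nu=|c|$.

The matrix of absolute values of the weights has spectral radius $|c|\sqrt n$. An M-matrix condition therefore requires $|c|<n^{-1/2}$, even before the amplifications are taken into account. The quadratic estimate \eqref{circle} requires $|c|<2\sqrt\kappa/(1+\kappa)$. The table compares this bound with the values allowed by \eqref{explicit}.
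\begin{center}
\begin{tabular}{l|ccc}
$\kappa$&$10^4$&$10^6$&$10^8$\\ \hline
bound on $|c|$ from \eqref{circle}, approximately&$0.02$&$0.002$&$0.0002$\\
value of $|c|$ allowed by \eqref{explicit}&$0.084$&$0.067$&$0.056$
\end{tabular}
\end{center}
For instance, let $|c|\le0.056$ and $\kappa=10^8$. By Corollary \ref{cor:high}, system \eqref{num} has a globally exponentially stable equilibrium, whatever the order $n$, the delays $\tau_j$ and the frequencies $\theta_i$.

\end{document}
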